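\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
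\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nnuc}[1]{\lVert #1\rVert_{*}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\tr}{tr}

\title{Muon without Random Query Points:\\ Momentum Derandomizes Nonsmooth Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online-to-nonconvex conversion gives optimal rates for momentum optimizers, including Muon, on nonsmooth nonconvex objectives.
It evaluates each gradient at a random point along the step, which practical optimizers do not do.
This randomization is indispensable for general Lipschitz objectives, and its known removal under weak convexity does not cover ReLU networks.
We show that momentum makes it unnecessary for every difference of convex functions whose concave part is Lipschitz.
On bounded sets, this class contains the training loss of every network built from smooth operations, ReLUs and maxima, together with the gradients that backpropagation returns at the kinks.
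Evaluating at the current iterate costs only the total change in the velocity of the optimizer, and momentum keeps this change small.
Consequently, plain momentum SGD finds a $(\rho,\eps)$-stationary point with $O(\rho^{-1}\eps^{-3})$ stochastic gradients.
We prove the same rate for Muon with layerwise Frobenius normalization and Nesterov momentum.
It holds for the empirically tuned quintic at any Newton--Schulz depth, given a stabilizer of the scale of the gradients, and for the classical quintic with any positive stabilizer and any weight decay.
With weight decay, the guarantee for these networks needs no further assumption on the loss or on the trajectory.
The rate is optimal, and its linear dependence on the size of the concave part is necessary for deterministic algorithms.
\end{abstract}

\section{Introduction}

Muon~\citep{jordan24} trains the weight matrices of a neural network with a short loop.
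It runs backpropagation at the current weights, updates a momentum, divides the momentum of each layer by its Frobenius norm plus a stabilizer, and applies a few Newton--Schulz steps to obtain the update.
The losses on which such loops run are nonconvex, and they are nonsmooth once the network contains a ReLU or a maximum.

The sharpest theory for such losses comes from the online-to-nonconvex conversion (O2NC) of \citet{cutkosky23}.
Using it, \citet{li26} showed that finite Newton--Schulz smooths the polar map enough for a variant of Muon to find $(\rho,\eps)$-stationary points with $O(\rho^{-1}\eps^{-3})$ stochastic gradients.
They left open three differences between that variant and Muon.
The variant normalizes by a constant, it uses the Taylor polynomial instead of the tuned one, and it evaluates the gradient at a random point between consecutive iterates.

The third difference is shared by the O2NC analyses of momentum SGD, Adam and schedule-free SGD~\citep{zhang24,ahn24,ahn25}, and there is a strong reason for it.
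Without the random point, and with exact gradients, these optimizers are deterministic.
On general Lipschitz objectives, deterministic algorithms need a number of queries exponential in the dimension~\citep{kornowski26b,ding26}.
\citet{ji26} avoid this obstruction for weakly convex objectives.
However, one ReLU followed by a negative weight already creates a concave kink, which weak convexity forbids.
We therefore ask:
\begin{center}
\emph{Does Muon attain the optimal nonsmooth rate on neural network losses\\ when it uses backpropagation at the current iterate?}
\end{center}

\subsection{Contributions of this paper}

We prove that it does, for suitable values of its hyperparameters.

\begin{theorem}[Informal version of Theorems~\ref{thm:sgd}, \ref{thm:tuned} and~\ref{thm:decay} and Corollary~\ref{cor:network}]
Let the objective be a difference of convex functions whose concave part is Lipschitz, and let the stochastic gradients have bounded second moment.
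With gradients evaluated at the current iterate, each of the following methods finds a $(\rho,\eps)$-stationary point in expectation within $O(\rho^{-1}\eps^{-3}+\eps^{-2})$ steps:
\begin{enumerate}
\item SGD with heavy-ball momentum;
\item Muon with the tuned quintic, any Newton--Schulz depth, and a sufficiently large stabilizer;
\item Muon with the classical quintic, depth $O(\log(1/\eps))$, any positive stabilizer, and any weight decay.
\end{enumerate}
With positive weight decay, stationarity refers to the operator-norm ball that weight decay enforces.
In that case the hypotheses hold automatically for backpropagation on every network built from $C^2$ and convex operations and every finite data set.
\end{theorem}

At logarithmic depth and with a stabilizer of order $\Gamma$, the leading term for Muon is $r\Gamma(\Gamma+\Lambda)\Delta/(\rho\eps^3)$.
Here $r$ is the total rank, $\Gamma$ bounds the stochastic gradients, $\Delta$ is the initial gap, and $\Lambda$ measures the concave part.
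This is the bound of \citet{li26} multiplied by $1+\Lambda/\Gamma$.
For the hidden layer of a two-layer ReLU network, the factor is $2$ at every width.
The bound is optimal when $\Lambda=O(\Gamma)$, and no deterministic algorithm has a dimension-free bound that is sublinear in $\Lambda$ (Proposition~\ref{prop:lower}).
To our knowledge, these are the first guarantees of order $\rho^{-1}\eps^{-3}$ for momentum SGD or Muon on ReLU networks that add no randomness to the optimizer.

The theorems concern the update rules, and they choose the momentum parameter and the learning rate as functions of $\rho$ and $\eps$.
They do not assert convergence under default hyperparameters.
Section~\ref{sec:conclusion} lists what remains open.

\paragraph{Technical contributions.}
The random point in O2NC makes the inner product of the gradient and the step an unbiased estimate of the change in the objective.
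At the current iterate this estimate is biased, and a step across a concave kink has a bias as large as the step itself.
Bounding the bias step by step therefore gives nothing.
We bound its sum over the trajectory instead.
The bias of a step is at most the increment of a subgradient of the concave part, paired with that step.
Summation by parts moves the increment from the subgradient to the step (Theorem~\ref{thm:conversion}).
The total bias thus becomes a switching cost for the online learner.
For momentum methods, this cost has the same order as the stability term already present in the regret.

Two further ingredients make this principle applicable.
First, difference-of-convex decompositions can be propagated through a computational graph so that they reproduce the output of backpropagation at every point (Proposition~\ref{prop:backprop}).
Second, Frobenius normalization breaks the representation of the Muon update as the gradient of a spectral potential, and the tuned quintic breaks the convexity of that potential.
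We show that the update still differs from the gradient of a smooth potential only by a radial term, and we absorb this term into the dissipation (Theorem~\ref{thm:energy}).

\subsection{Related work}

\paragraph{Muon optimizer.}
Finite Newton--Schulz with Nesterov momentum has been analyzed under smoothness assumptions by \citet{peng26}.
Without smoothness, exact-polar Muon with a fixed momentum parameter can fail even on convex objectives~\citep{parshakova26,lai26}.
\citet{lai26} also prove that Muon with backpropagation converges asymptotically if the momentum parameter tends to one, the orthogonalization error vanishes, and the iterates stay bounded.
Their nonconvex result has no rate.
\citet{jiang26} obtain rates for two smoothed relatives of Muon.
\citet{li26} obtain them for finite Newton--Schulz, and our potential and our estimates for the classical quintic build on their work.
The view of weight decay as an operator-norm constraint is due to \citet{pethick25} and \citet{chen26}, and the latter use a Lyapunov function that couples the momentum with the weights.

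\paragraph{Online-to-nonconvex conversion.}
\citet{zhang20} gave the first dimension-free rates for the stationarity notion of \citet{goldstein77}.
\citet{cutkosky23} obtained the optimal stochastic rate, and \citet{kornowski26a} showed that it remains optimal for zero-respecting algorithms with exact gradients.
Composite and constrained conversions were developed by \citet{li26b} and \citet{buzaglo26}.
The closest result to our conversion is the derandomization of \citet{ji26} for weakly convex objectives, which form the case $\Lambda=0$ of our assumption.
There the bias of each step is quadratic in its length, so no cancellation across steps is needed.

\paragraph{Deterministic methods and backpropagation.}
\citet{jordan23} proved that deterministic algorithms have no dimension-free guarantee on Lipschitz objectives.
For differences of convex functions, \citet{kong24} gave a deterministic method with complexity $O(\eps^{-5})$ at $\rho=\eps$.
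It uses exact function values, directional subgradients and a line search.
Theorem~\ref{thm:sgd} gives $O(\eps^{-4})$ with none of these and tolerates noise, although their nonconvexity modulus can be smaller than our $\Lambda$.
That differences of convex functions are closed under composition is a theorem of \citet{hartman59}, whose argument we adapt.
\citet{bolte21} introduced conservative fields to describe backpropagation and proved asymptotic convergence of SGD.
Appendix~\ref{app:comparison} tabulates the closest guarantees.

\section{Optimization setting and the Muon update}

This section states our assumptions, the stationarity criterion and the algorithm.

\paragraph{Notation.}
A parameter is a tuple $W=(W^1,\dots,W^L)$ of layers $W^l\in\R^{m_l\times n_l}$, where vectors count as matrices with one row.
Let $r_l=\min\{m_l,n_l\}$ and $r=\sum_l r_l$.
We write $\ip{\cdot}{\cdot}$ and $\nF{\cdot}$ for the Euclidean inner product and norm of the whole tuple, and we set $\nop{W}=\max_l\nop{W^l}$ and $\nnuc{W}=\sum_l\nnuc{W^l}$.
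The last two norms are dual, and
$\nop{W}\le\nF{W}\le\sqrt r\nop{W}$ and $\nnuc{W}\le\sqrt r\nF{W}$.
For an odd polynomial $h(x)=\sum_k b_kx^{2k+1}$ and a matrix $Y$, let $h(Y)=\sum_kb_k(YY^\top)^kY$.
This map keeps the singular vectors of $Y$ and applies $h$ to its singular values.

\subsection{Objective and stationarity}

Fix a weight decay $\lambda\ge0$ and let $\cW=\{W:\lambda\nop{W}\le1\}$, which is the whole space when $\lambda=0$.
We minimize $\cL\colon\cW\to\R$ from a point $W_0\in\cW$.
The oracle estimates a Borel map $g$ on $\cW$, which may be the gradient, a selection of Clarke subgradients, or the mean output of backpropagation.

\begin{assumption}\label{ass:oracle}
We have $\cL(W_0)-\inf_{\cW}\cL\le\Delta$.
Conditionally on the history, the answer $G$ to a query $W\in\cW$ satisfies $\E G=g(W)$ and $\E\nF{G}^2\le\Gamma^2$, where $\Gamma>0$.
\end{assumption}

We call $(P,P')$ a \emph{convex pair} on a convex set if $P(Y)\ge P(W)+\ip{P'(W)}{Y-W}$ for all $W,Y$ in that set.
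In other words, $P$ is convex and $P'$ is an arbitrary selection of its subgradients.

\begin{assumption}\label{ass:dc}
There are constants $\mu,\Lambda\ge0$ and convex pairs $(P,P')$ and $(Q,Q')$ on $\cW$ such that, for all $W,Y\in\cW$,
\begin{gather*}
\cL(W)=P(W)-Q(W)-\tfrac\mu2\nF{W}^2,\qquad
g(W)=P'(W)-Q'(W)-\mu W,\\
\nF{Q'(W)-Q'(Y)}\le\Lambda .
\end{gather*}
\end{assumption}

The algorithms never see $P$ or $Q$.
Smooth and weakly convex objectives satisfy Assumption~\ref{ass:dc} with $Q=0$.
If $\cL=P-Q$ for finite convex functions on the whole space and $Q$ is $(\Lambda/2)$-Lipschitz, then every selection of Clarke subgradients satisfies it, because $\partial(P-Q)\subseteq\partial P-\partial Q$.
Section~\ref{sec:backprop} treats backpropagation.

For $W\in\cW$, define
\[
\gap(V,W)=\nnuc{V}+\lambda\ip{V}{W}\ge0 .
\]
This is the nuclear norm of $V$ when $\lambda=0$.
Otherwise it is the scaled Frank--Wolfe gap $\lambda\max_{Y\in\cW}\ip{V}{W-Y}$.

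\begin{definition}\label{def:stationary}
A \emph{certificate} at $W$ is a finitely supported distribution $p$ on $\cW$.
Its mean gradient is $V=\E_{Y\sim p}\,g(Y)$, and its radius is $R=\E_{Y\sim p}\nop{Y-W}$.
The point $W$ is \emph{$(\rho,\eps)$-stationary} if it has a certificate with $R\le\rho$ and $\gap(V,W)\le\eps$.
A random point is $(\rho,\eps)$-stationary \emph{in expectation} if it has a random certificate with $\E R\le\rho$ and $\E\gap(V,W)\le\eps$.
We say \emph{Goldstein stationary} if the same holds with $R$ replaced by the largest distance $R_\infty$ from $W$ to a point of the support.
\end{definition}

For $\lambda=0$ and $g=\nabla\cL$, this is the criterion of \citet{jiang26} and \citet{li26}, except that they require $p$ to have mean $W$.
The mean of $p$ meets their requirement with radius $2R$.

Throughout the upper bounds, we assume
\begin{equation}\label{eq:standing}
0<\eps\le\sqrt r\,\Gamma,\qquad \mu\rho\eps\le\Gamma^2,\qquad\lambda\rho\le1,
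\qquad\text{and we write}\quad\eps_0=\eps/600 .
\end{equation}
The second and third conditions can always be met by decreasing $\rho$.

\subsection{Muon with Frobenius normalization and finite Newton--Schulz}

Algorithm~\ref{alg:muon} is the Muon loop in exact arithmetic.
Its first update applies only weight decay, so it is the usual loop started at $W_1$.
We consider two polynomials:
\begin{align}
\text{tuned~\citep{jordan24}:}&\qquad f(x)=3.4445x-4.775x^3+2.0315x^5,\label{eq:tuned}\\
\text{classical:}&\qquad f(x)=\tfrac{15}8x-\tfrac54x^3+\tfrac38x^5.\label{eq:classical}
\end{align}
In both cases we write $a=f'(0)$, and $h_q$ denotes the $q$-fold composition of $f$.

\begin{algorithm}[t]
\caption{Muon}\label{alg:muon}
\KwIn{learning rate $D$, momentum $\beta$, weight decay $\lambda$, stabilizer $c>0$, depth $q$, polynomial $f$}
Set $M_0=N_0=U_0=0$\;
\For{$t=1,\dots,T$}{
 $W_t\gets(1-\lambda D)W_{t-1}-DU_{t-1}$\;
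 Query the oracle at $W_t$ to obtain $G_t$\;
 $M_t\gets\beta M_{t-1}+(1-\beta)G_t$\;
 $N_t\gets\beta M_t+(1-\beta)G_t$ with Nesterov momentum, and $N_t\gets M_t$ without it\;
 For each layer $l$, set $U_t^l\gets h_q\bigl(N_t^l/(\nF{N_t^l}+c)\bigr)$\;
}
\end{algorithm}

We always take $\beta=1-1/H$ for an integer $H\ge2$ and run $T\ge2H$ steps.
The guarantees concern the iterate $W_\tau$, where $\tau$ is uniform on $\{H,\dots,T-1\}$ and independent of the run.
Let $X_t=W_t-W_{t-1}$, with $X_0=0$, and let $\delta_t=M_t-M_{t-1}$.
Then
\begin{equation}\label{eq:momentum}
G_t=M_{t-1}+H\delta_t,\qquad \nF{N_t-M_t}\le\nF{\delta_t},\qquad
\E\nF{M_t}^2\le\Gamma^2,\qquad\E\nF{\delta_t}^2\le\frac{4\Gamma^2}{H^2}.
\end{equation}
The second relation holds because $N_t-M_t$ is $\beta\delta_t$ or $0$.
The last two follow from Minkowski's inequality.

\section{Online-to-nonconvex conversion at the current iterate}

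O2NC regards the step $X_t$ as the action of an online learner and $\ip{G_t}{X_t}$ as its loss.
If $\cL$ is differentiable and $G_t$ is drawn at a uniform point between $W_{t-1}$ and $W_t$, the expected loss equals the expected change in $\cL$.
The total expected gain of the learner is then at most $\Delta$.
This section replaces that fact by one that holds at the current iterate.

\subsection{Conversion guarantee}

\begin{theorem}\label{thm:conversion}
Under Assumption~\ref{ass:dc}, every sequence $W_0,\dots,W_T$ in $\cW$ satisfies
\begin{equation}\label{eq:path}
\cL(W_T)-\cL(W_0)\le\sum_{t=1}^T\ip{g(W_t)}{X_t}+\Lambda\sum_{t=1}^T\nF{X_t-X_{t-1}}+\frac\mu2\sum_{t=1}^T\nF{X_t}^2 .
\end{equation}
If Assumption~\ref{ass:oracle} also holds, the steps are square integrable, and $G_t$ is the answer to the query $W_t$, then
\begin{equation}\label{eq:conversion}
\sum_{t=1}^T\E\ip{G_t}{-X_t}\le\Delta+\Lambda\sum_{t=1}^T\E\nF{X_t-X_{t-1}}+\frac\mu2\sum_{t=1}^T\E\nF{X_t}^2 .
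\end{equation}
\end{theorem}

\begin{proof}
We use the subgradient inequality for $P$ at the end of the step and for $Q$ at its start:
\[
P(W_t)-P(W_{t-1})\le\ip{P'(W_t)}{X_t},\qquad Q(W_t)-Q(W_{t-1})\ge\ip{Q'(W_{t-1})}{X_t}.
\]
Together with $\nF{W_t}^2-\nF{W_{t-1}}^2=2\ip{W_t}{X_t}-\nF{X_t}^2$, these give
\[
\cL(W_t)-\cL(W_{t-1})\le\ip{g(W_t)}{X_t}+\ip{Q'(W_t)-Q'(W_{t-1})}{X_t}+\tfrac\mu2\nF{X_t}^2 .
\]
Substituting $X_t=\sum_{s=1}^t(X_s-X_{s-1})$ in the middle term and exchanging the sums yields
\[
\sum_{t=1}^T\ip{Q'(W_t)-Q'(W_{t-1})}{X_t}=\sum_{s=1}^T\ip{Q'(W_T)-Q'(W_{s-1})}{X_s-X_{s-1}}.
\]
The $s$th term on the right is at most $\Lambda\nF{X_s-X_{s-1}}$, which proves~\eqref{eq:path}.
Since $X_t$ is fixed before $G_t$ is drawn, taking expectations gives~\eqref{eq:conversion}.
\end{proof}

Along a straight line, the slope of $Q$ only increases, so the concave kinks that the line crosses have total size at most $\Lambda$.
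To meet more of them the trajectory has to turn, and~\eqref{eq:path} charges for the turning.
The inequality holds for an arbitrary learner.

\subsection{Backpropagation satisfies the assumption}\label{sec:backprop}

We say that a pair $(z,z')$, consisting of a function and a vector field, \emph{splits} on a convex set if it is the difference of two convex pairs whose vector fields are bounded.
Such pairs form a vector space, and $z$ is Lipschitz whenever $(z,z')$ splits.

A \emph{primitive} is a function $\varphi$ on an open convex subset of $\R^k$, with a Borel derivative rule $\varphi'$, such that $(\varphi,\varphi')$ splits on every compact convex subset.
Every $C^2$ function with its gradient is a primitive, as one sees by adding a large quadratic.
This covers products, softmax, GELU, cross-entropy, and normalization layers with a positive stabilizer.
Every convex function with any Borel choice of subgradients is also a primitive.
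This covers ReLU, absolute values and max pooling, with any convention that selects a subgradient at ties.
Discontinuous operations such as hard routing are not covered.

A \emph{network loss} is the last node of a finite sequence of scalar nodes, all defined on $\cW$.
The first nodes are constants and the entries of $W$, with their gradients.
Each later node applies a primitive to earlier nodes, and backpropagation assigns it the field given by the formal chain rule:
\[
z=\varphi(z_1,\dots,z_k),\qquad z'=\sum_{j=1}^k\varphi'_j(z_1,\dots,z_k)\,z_j' .
\]

\begin{proposition}\label{prop:backprop}
Let $\lambda>0$, let $\cL$ be the average of finitely many network losses, and let $g$ be the average of their backpropagation fields.
Let the oracle run backpropagation on an independent uniformly random minibatch.
Then Assumptions~\ref{ass:oracle} and~\ref{ass:dc} hold with $\mu=0$ and with finite $\Delta,\Gamma,\Lambda$ that depend only on the network, the data and $\lambda$.
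\end{proposition}

\begin{proof}
The set $\cW$ is compact, so it suffices to show that every node splits on $\cW$.
This is clear for the first nodes.
Suppose that $(z_j,z_j')=(P_j,P_j')-(Q_j,Q_j')$ splits for $j=1,\dots,k$.
The range of $(z_1,\dots,z_k)$ is compact, so its convex hull is a compact convex subset of the domain of $\varphi$.
By linearity, we may assume that $(\varphi,\varphi')$ is a convex pair on this hull, with $|\varphi_j'|\le B_j$.

Consider the convex pair $(Q,Q')=\sum_jB_j(P_j+Q_j,\,P_j'+Q_j')$.
Fix $W,Y\in\cW$ and let $\theta_j=\varphi_j'(z_1(W),\dots,z_k(W))$.
Since $z(Y)-z(W)\ge\sum_j\theta_j(z_j(Y)-z_j(W))$ and $B_j\pm\theta_j\ge0$,
\begin{align*}
(z+Q)(Y)-(z+Q)(W)
&\ge\sum_j(B_j+\theta_j)\bigl(P_j(Y)-P_j(W)\bigr)\\
&\qquad+\sum_j(B_j-\theta_j)\bigl(Q_j(Y)-Q_j(W)\bigr)\\
&\ge\ip{z'(W)+Q'(W)}{Y-W}.
\end{align*}
Thus $(z+Q,z'+Q')$ is a convex pair with a bounded field, and $(z,z')$ splits.
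\end{proof}

The resulting bound on $\Lambda$ can grow exponentially with the depth of the network, but it is small for shallow networks.
For example, let $\cL(W)$ be the average of $\psi_y\bigl(\sum_jb_j\relu(\ip{w_j}{x})\bigr)$ over data $(x,y)$ with $\lVert x\rVert_2\le1$.
Here $w_j$ are the rows of $W$, the vector $b$ is fixed, and $\psi_y\ge0$ is convex and $1$-Lipschitz.
The proof takes $Q$ to be the average of $\sum_j|b_j|\relu(\ip{w_j}{x})$.
It gives $\Lambda=\Gamma=\lVert b\rVert_2$ on the whole space, at every width.

\begin{remark}[True gradients]\label{rem:true}
Assumption~\ref{ass:dc} implies that $g=\nabla\cL$ at every interior point of $\cW$ where $P$ and $Q$ are differentiable, hence almost everywhere.
On the remaining null set, backpropagation can return a vector that is not a subgradient.
For instance, it returns $0$ for $\relu(x)-\relu(-x)$ at $x=0$, and an optimizer started there never moves.
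This is why Definition~\ref{def:stationary} refers to $g$, as do the stationarity notions of \citet{bolte21} and \citet{lai26}.

A generic start removes the distinction.
In the setting of Proposition~\ref{prop:backprop}, turn off Nesterov momentum, let $\lambda D<1$, let $W_0$ have a density, and add an arbitrarily small centered Gaussian matrix to $G_1$ alone.
Then $(W_1,M_1)$ has a density.
Given the minibatches, each later update multiplies one of the two components by a nonzero constant and translates it by a function of the other.
By Fubini's theorem, this preserves absolute continuity.
Almost surely, all our certificates then consist of true gradients.
\end{remark}

\subsection{From small momentum to stationarity}

The next lemma turns a bound on the momentum into a certificate.
Write
\[
\bar\gamma=\frac1T\sum_{t=0}^{T-1}\E\gap(M_t,W_t),\qquad\bar x=\frac1T\sum_{t=1}^T\E\nop{X_t}.
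\]

\begin{lemma}\label{lem:certificate}
Suppose that Assumption~\ref{ass:oracle} holds and that the iterates lie in $\cW$.
\begin{enumerate}
\item[(a)] If $\lambda=0$, then $W_\tau$ has a certificate with $\E\nnuc{V}\le6\bar\gamma+\Gamma\sqrt{r/H}$, $\E R_\infty\le2H\bar x$, and $R_\infty\le H\max_t\nop{X_t}$.
\item[(b)] For every $\lambda\ge0$, it has a certificate with $\E\gap(V,W_\tau)\le4\bar\gamma+4\Gamma\sqrt{r/H}$ and $R\le H\max_t\nop{X_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The index $\tau$ takes each value with probability at most $2/T$.
The errors $\xi_s=G_s-g(W_s)$ are martingale differences with $\E\nF{\xi_s}^2\le\Gamma^2$.

For (a), let $p$ be uniform on $W_{\tau-H+1},\dots,W_\tau$.
By~\eqref{eq:momentum},
\[
V=M_\tau-M_{\tau-H}+\frac1H\sum_{j=1}^HM_{\tau-j}-\frac1H\sum_{j=0}^{H-1}\xi_{\tau-j}.
\]
Each of the first three terms has expected nuclear norm at most $2\bar\gamma$, and the last has expected nuclear norm at most $\Gamma\sqrt{r/H}$.
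Both bounds on the radius follow from $R_\infty\le\sum_{j=0}^{H-1}\nop{X_{\tau-j}}$.

For (b), give $W_s$ a weight proportional to $\beta^{\tau-s}$ for $1\le s\le\tau$.
Then $(1-\beta^\tau)V=M_\tau-\bar\xi$, where $\bar\xi=H^{-1}\sum_s\beta^{\tau-s}\xi_s$ satisfies $\E\nF{\bar\xi}^2\le\Gamma^2/H$.
The gap is positively homogeneous in its first argument and $2$-Lipschitz in the nuclear norm.
Since $1-\beta^\tau\ge1/2$, we obtain $\gap(V,W_\tau)\le2\gap(M_\tau,W_\tau)+4\nnuc{\bar\xi}$.
Finally, the mean of $\tau-s+1$ under these weights is at most $H$, which bounds $R$.
\end{proof}

These tools already settle the case of momentum SGD.

\begin{theorem}\label{thm:sgd}
Let the parameter be a single vector, so that $r=1$ and all norms are Euclidean, and let $\lambda=0$.
Under Assumptions~\ref{ass:oracle} and~\ref{ass:dc}, run $W_t=W_{t-1}-\eta M_{t-1}$ with gradients queried at $W_t$ and with
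\[
H=\Bigl\lceil\frac{\Gamma(\Gamma+\Lambda)}{\eps_0^2}\Bigr\rceil,\qquad\eta=\frac{\rho}{5H\eps_0},\qquad
T=2H+\Bigl\lceil\frac{5H\Delta}{\rho\eps_0}\Bigr\rceil .
\]
Then $W_\tau$ is $(\rho,\eps)$-Goldstein stationary in expectation.
\end{theorem}

\begin{proof}
Let $\bar s=T^{-1}\sum_{t=0}^{T-1}\E\nF{M_t}^2$.
By~\eqref{eq:momentum},
\[
\ip{G_t}{M_{t-1}}=\nF{M_{t-1}}^2+\tfrac H2\bigl(\nF{M_t}^2-\nF{M_{t-1}}^2-\nF{\delta_t}^2\bigr),
\]
and $\E\nF{X_t-X_{t-1}}\le2\eta\Gamma/H$.
Dividing~\eqref{eq:conversion} by $\eta T$ therefore gives
\[
\bar s\le\frac{\Delta}{\eta T}+\frac{2\Gamma(\Gamma+\Lambda)}H+\frac{\mu\eta}2\bar s .
\]
Since $\mu\eta\le1$ by~\eqref{eq:standing}, we get $\bar s\le6\eps_0^2$.
Thus $\bar\gamma\le\frac52\eps_0$ and $\bar x=\eta\bar\gamma\le\rho/(2H)$, and Lemma~\ref{lem:certificate}(a) applies.
\end{proof}

With exact gradients this method is deterministic.
By Markov's inequality, at least half of $W_H,\dots,W_{T-1}$ are then $(4\rho,4\eps)$-Goldstein stationary, and one of them can be identified by computing the certificates.

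\section{An energy inequality for a general spectral map}

To apply Theorem~\ref{thm:conversion} to Muon, we need a lower bound on the gain of the learner and an upper bound on its switching cost.
In this section, $h_q$ may be replaced by any odd polynomial $h$ with $|h'|\le\ell$ on $[0,1]$.
We do not assume that $h$ is monotone.
Let $K=\ell/c$.

For a single layer $M$, put $C=\nF{M}+c$ and $Y=M/C$, and let $x_i\in[0,1)$ be the singular values of $Y$.
Define
\[
\Phi=\sum_i\int_0^{x_i}h(u)\,du,\qquad\Theta=\sum_ix_ih(x_i).
\]
The update, the potential and the dissipation are
\[
\cU(M)=h(Y),\qquad\Psi(M)=C\Phi,\qquad\cE(M)=c\,\Theta+\nF{M}\Phi-\Gamma|\Theta-\Phi| .
\]
For a tuple, $\cU$ acts on each layer, while $\Psi$ and $\cE$ are summed over the layers.
Thus $U_t=\cU(N_t)$.
If $C$ were constant, $\Psi$ would be the smoothed potential of \citet{li26}.

\begin{theorem}\label{thm:energy}
Suppose that Assumption~\ref{ass:oracle} holds and that the iterates of Algorithm~\ref{alg:muon} lie in $\cW$.
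With or without Nesterov momentum,
\begin{align}
\sum_{t=1}^T\E\ip{G_t}{U_{t-1}}&\ge\sum_{t=0}^{T-1}\E\,\cE(M_t)+H\,\E\Psi(M_T)-\frac{8K\Gamma^2T}H,\label{eq:energy}\\
\E\nF{U_t-U_{t-1}}&\le\frac{6K\Gamma}H\qquad(1\le t\le T).\label{eq:movement}
\end{align}
\end{theorem}

The proof rests on the following description of the gradient of $\Psi$.

\begin{lemma}\label{lem:potential}
In the Frobenius norm, $\cU$ is $K$-Lipschitz and $\Psi$ has a $3K$-Lipschitz gradient.
On a single layer, $\nabla\Psi(0)=0$, and for $M\ne0$,
\begin{equation}\label{eq:gradient}
\nabla\Psi(M)=\cU(M)+(\Phi-\Theta)\frac{M}{\nF{M}} .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one layer.
As a function of $Y$, $\Phi$ is the polynomial $\sum_kb_k\tr\bigl((YY^\top)^{k+1}\bigr)/(2k+2)$.
Hence $\nabla\Phi(Y)=h(Y)$ and $\Theta=\ip{Y}{\nabla\Phi(Y)}$.
The chain rule gives~\eqref{eq:gradient}, and $\Psi(M)=O(\nF{M}^2)$ gives $\nabla\Psi(0)=0$.

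A real $\ell$-Lipschitz function that vanishes at zero, applied to singular values, defines an $\ell$-Lipschitz map in the Frobenius norm~\citep[Proposition~4.1 and Theorem~4.2]{andersson16}.
So $Y\mapsto h(Y)$ is $\ell$-Lipschitz on the ball $\nF{Y}<1$, and the Hessian of $\Phi$ has norm at most $\ell$ there.
The function $w=\Phi-\Theta$ has gradient $-\nabla^2\Phi(Y)[Y]$.
Therefore $\nF{\nabla w}\le\ell\nF{Y}$ and $|w|\le\ell\nF{Y}^2/2$.
The map $Y\mapsto w(Y)Y/\nF{Y}$ extends continuously to the origin, and elsewhere its derivative has norm at most $\nF{\nabla w}+|w|/\nF{Y}\le3\ell/2$.
Finally, $M\mapsto Y$ is $(1/c)$-Lipschitz, because its Jacobian is symmetric with eigenvalues $1/C$ and $c/C^2$.
Composing these maps proves both Lipschitz bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
By the smoothness of $\Psi$ and $G_t=M_{t-1}+H\delta_t$,
\[
\ip{\nabla\Psi(M_{t-1})}{G_t}\ge\ip{\nabla\Psi(M_{t-1})}{M_{t-1}}+H\bigl(\Psi(M_t)-\Psi(M_{t-1})\bigr)-\tfrac32KH\nF{\delta_t}^2 .
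\]
On each layer,~\eqref{eq:gradient} gives $\ip{\nabla\Psi(M)}{M}=C\Theta+(\Phi-\Theta)\nF{M}=c\,\Theta+\nF{M}\Phi$.
The conditional mean of $G_t$ has norm at most $\Gamma$.
So replacing $\nabla\Psi$ by $\cU$ on the left costs at most $\Gamma|\Theta-\Phi|$ per layer in conditional expectation.
By~\eqref{eq:momentum},
\[
\E\ip{\cU(M_{t-1})}{G_t}\ge\E\,\cE(M_{t-1})+H\,\E\bigl[\Psi(M_t)-\Psi(M_{t-1})\bigr]-\frac{6K\Gamma^2}H .
\]
Replacing $\cU(M_{t-1})$ by $\cU(N_{t-1})$ costs at most $2K\Gamma^2/H$ more, by the Cauchy--Schwarz inequality.
Summing over $t$ proves~\eqref{eq:energy}.
For~\eqref{eq:movement}, use $\nF{N_t-N_{t-1}}\le2\nF{\delta_t}+\nF{\delta_{t-1}}$, with $\delta_0=0$.
\end{proof}

\section{Stationarity guarantees for Muon}\label{sec:muon}

The term $\Gamma|\Theta-\Phi|$ in the dissipation is the cost of Frobenius normalization.
It can be absorbed by a large stabilizer, or made small by a polynomial whose iterates converge to one.
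These two options give our two theorems.
Both hold with or without Nesterov momentum, and the proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{The tuned quintic at any depth}

The iterates of the tuned quintic do not converge to one, and $h_q$ oscillates.
Nevertheless, its slope is largest at the origin, and it is monotone up to a factor of two.

\begin{lemma}\label{lem:tuned}
For the polynomial~\eqref{eq:tuned}, every $q\ge0$, and all $0\le y\le x\le1$,
\[
|h_q'(x)|\le a^q,\qquad\tfrac12\min\{a^qx,1\}\le h_q(x)\le\tfrac54\min\{a^qx,1\},\qquad h_q(y)\le2h_q(x).
\]
\end{lemma}

\begin{theorem}\label{thm:tuned}
Let $\lambda=0$, and suppose that Assumptions~\ref{ass:oracle} and~\ref{ass:dc} hold.
For the polynomial~\eqref{eq:tuned} and any depth $q\ge0$, define
\[
c=\max\Bigl\{2\Gamma,\frac{a^q\eps_0}r\Bigr\},\qquad\kappa=\frac{a^q\eps_0}{cr}\in(0,1],\qquad\chi=\min\Bigl\{\frac1\kappa,\sqrt r\Bigr\}.
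\]
Run Algorithm~\ref{alg:muon} with $H=\lceil r\Gamma(\Gamma+\Lambda)/\eps_0^2\rceil$ and $D=\rho/(30H\kappa\chi)$.
Then $W_\tau$ is $(\rho,\eps)$-Goldstein stationary in expectation for
\[
T=2H+\Bigl\lceil\frac{30H\chi\Delta}{\rho\eps_0}\Bigr\rceil
=O\Bigl(\frac{r\Gamma(\Gamma+\Lambda)}{\eps^2}\Bigl(1+\frac{\chi\Delta}{\rho\eps}\Bigr)\Bigr).
\]
If $q\ge\log_a(2r\Gamma/\eps_0)$, then $\chi=1$ and the radius of the certificate is always at most $\rho$.
\end{theorem}

Since $\chi\le\sqrt r$, the customary five Newton--Schulz steps already give the order $\rho^{-1}\eps^{-3}$.
Additional depth improves the dependence of the bound on the rank, from $r^{3/2}$ to $r$.

\subsection{The classical quintic with any stabilizer and weight decay}

\begin{theorem}\label{thm:decay}
Let $\lambda\ge0$ and $c>0$, and suppose that Assumptions~\ref{ass:oracle} and~\ref{ass:dc} hold.
Run Algorithm~\ref{alg:muon} with the polynomial~\eqref{eq:classical} and
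\[
q=\Bigl\lceil\log_a\frac{r(c+2\Gamma)}{\eps_0}\Bigr\rceil,\qquad
H=\Bigl\lceil\frac{a^q\Gamma(\Gamma+\Lambda)}{c\,\eps_0}\Bigr\rceil,\qquad D=\frac\rho{2H}.
\]
Then the iterates stay in $\cW$, and $W_\tau$ is $(\rho,\eps)$-stationary in expectation for
\[
T=2H+\Bigl\lceil\frac{2H\Delta}{\rho\eps_0}\Bigr\rceil
=O\Bigl(\Bigl(1+\frac\Gamma c\Bigr)\frac{r\Gamma(\Gamma+\Lambda)}{\eps^2}\Bigl(1+\frac{\Delta}{\rho\eps}\Bigr)\Bigr).
\]
The radius of the certificate is always at most $\rho$.
\end{theorem}

The losses of deep networks are generally not Lipschitz on the whole space.
Weight decay confines Muon to a compact set, on which Proposition~\ref{prop:backprop} supplies both assumptions.

\begin{corollary}\label{cor:network}
Consider any network built from primitives, any finite data set, any $\lambda>0$ and $c>0$, and any initial point with $\lambda\nop{W_0}\le1$.
With minibatch backpropagation and the parameters of Theorem~\ref{thm:decay}, Algorithm~\ref{alg:muon} finds a $(\rho,\eps)$-stationary point in expectation within $O(\rho^{-1}\eps^{-3}+\eps^{-2})$ steps.
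The hidden constant depends only on the network, the data, $\lambda$ and $c$.
\end{corollary}

\begin{remark}[General Lipschitz objectives]
The proofs use Assumption~\ref{ass:dc} only through~\eqref{eq:conversion}.
Suppose instead that $\cL$ is differentiable, $g=\nabla\cL$, and the oracle is queried at a uniform point between $W_{t-1}$ and $W_t$.
Then~\eqref{eq:conversion} holds with $\Lambda=\mu=0$, and the proof of Lemma~\ref{lem:certificate} applies with the query points as the support.
Theorems~\ref{thm:tuned} and~\ref{thm:decay} therefore also hold in the randomized setting of \citet{li26}, with $\Lambda=0$ and without their almost sure bound on the stochastic gradients.
\end{remark}

\subsection{Lower bounds}

We finally show that neither the rate nor the dependence on $\Lambda$ is an artifact of the analysis.
Part (a) follows from a known lower bound for smooth objectives.
Part (b) quantifies the resisting-oracle argument of \citet{jordan23}.

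\begin{proposition}\label{prop:lower}
Let $\lambda=0$.
\begin{enumerate}
\item[(a)] Fix $r,\rho,\Gamma,\Delta$ and let $\eps$ be sufficiently small.
On sufficiently wide matrices with $r$ rows, every randomized algorithm needs $\Omega(r\Gamma^2\Delta/(\rho\eps^3))$ queries to find a $(\rho,\eps)$-stationary point in expectation under Assumptions~\ref{ass:oracle} and~\ref{ass:dc} and~\eqref{eq:standing}, even if $\Lambda=0$.
\item[(b)] There is an absolute constant $c_0>0$ with the following property.
Let $\Gamma\ge100\eps$, $\Delta\ge78\rho\eps$, $T+2\le c_0\Lambda/\eps$ and $n\ge T+4$.
For every deterministic algorithm that makes $T$ exact queries for $(\cL,g)$ on $\R^n$, some objective satisfies both assumptions with $\mu=0$, and neither the output nor any query is $(\rho,\eps)$-stationary for it.
\end{enumerate}
\end{proposition}

\section{Conclusion and future work}\label{sec:conclusion}

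For a difference of convex functions, evaluating gradients at the current iterate adds a switching cost to the online-to-nonconvex conversion, and momentum pays this cost without a loss in the rate.
Backpropagation respects such decompositions.
Together with an energy inequality that allows Frobenius normalization and nonmonotone polynomials, this extends the optimal nonsmooth rate to the Muon loop itself.

Several questions remain.
Our result for the tuned quintic needs a stabilizer of at least $2\Gamma$, far above the customary value, and it does not include weight decay.
For the classical quintic, a small stabilizer costs a factor $\Gamma/c$.
All our parameter choices use bounds on $\Gamma$ and $\Lambda$, and they let $\beta$ tend to one with $\eps$.
We also update every trained parameter with Muon, whereas implementations often use a second optimizer for some of them.
Finally, Proposition~\ref{prop:lower} shows that the dependence on $\eps$ and on $\Lambda$ are each optimal, but it does not determine the joint dependence when $\Lambda$ is much larger than $\Gamma$.

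\appendix

\section{Comparison with prior guarantees}\label{app:comparison}

Table~\ref{tab:comparison} compares the closest results.
It omits problem constants, which differ between the rows.

\begin{table}[ht]
\centering\footnotesize
\caption{Oracle complexity at $\rho=\eps$. DC stands for a difference of convex functions.}\label{tab:comparison}
\begin{tabular}{lllll}
\toprule
Reference & Objective & Method & Queries & Complexity\\
\midrule
\citet{cutkosky23} & Lipschitz & O2NC & randomized & $\eps^{-4}$\\
\citet{li26} & Lipschitz & Muon, fixed scale & randomized & $\eps^{-4}$\\
\citet{ji26} & weakly convex & O2NC & not randomized & $\eps^{-4}$\\
\citet{kong24} & DC, exact oracle & Goldstein descent & line search & $\eps^{-5}$\\
\citet{lai26} & conservative field & inexact Muon & current iterate & asymptotic\\
\midrule
Theorem~\ref{thm:sgd} & DC & momentum SGD & current iterate & $\eps^{-4}$\\
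Theorems~\ref{thm:tuned}, \ref{thm:decay} & DC & Algorithm~\ref{alg:muon} & current iterate & $\eps^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Deferred proofs from Section~\ref{sec:muon}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:tuned}}

The derivative $f'(x)=a-14.325x^2+10.1575x^4$ is a convex quadratic in $x^2$, and its minimum exceeds $-1.61$.
Its positive zeros are $x_-\approx0.5545$ and $x_+\approx1.0501$.
So $f$ increases on $[0,x_-]$, decreases on $[x_-,x_+]$, and increases afterwards.
To three decimals, its values and slopes are as follows.
\[
\begin{array}{c|cccccc}
x&1/4&2/5&x_-&1&x_+&5/4\\\hline
f(x)&0.788&1.093&1.202&0.701&0.682&1.179\\
f'(x)&2.589&1.413&0&-0.723&0&5.860
\end{array}
\]
Also, $f'(x)\le a$ whenever $x^2\le1.41$.
Three facts follow.
\begin{enumerate}
\item[(i)] $f$ maps $[0,5/4]$ into itself and maps $[1/4,5/4]$ into $[5/8,5/4]$.
\item[(ii)] If $x\in[0,5/4]$ and $f(x)>1.18$, then $x\in[2/5,1]$.
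\item[(iii)] $|f'|$ is at most $a$ on $[0,1.18]$, at most $1.61$ on $[2/5,1]$, and at most $6$ on $[0,5/4]$.
\end{enumerate}

Fix $x\in[0,1]$ and let $y_j=h_j(x)$, so that $h_q'(x)=\prod_{j<q}f'(y_j)$.
If $y_j>1.18$, then $j\ge1$ and $y_{j-1}\in[2/5,1]$.
The pairs $\{j-1,j\}$ that arise in this way are disjoint, and each contributes at most $1.61\cdot6<a^2$ in absolute value.
Every other factor is at most $a$ in absolute value.
Hence $|h_q'|\le a^q$ on $[0,1]$.
With (i), this gives $0\le h_q(x)\le\min\{a^qx,5/4\}$.

Suppose that $y_j\ge1/4$ for some $j<q$.
Then $h_q(x)\ge5/8$ by (i), which implies the two remaining claims.
Otherwise, $y_0,\dots,y_{q-1}$ lie in $[0,1/4]$, where $f$ increases, so $h_q(y)\le h_q(x)$ for $0\le y\le x$.
On this interval, $f(u)\ge au(1-1.39u^2)\ge au/(1+u)$.
For $x>0$, this gives $1/y_{j+1}\le(1/y_j+1)/a$, and therefore
\[
\frac1{h_q(x)}\le\frac1{a^qx}+\frac1{a-1}\le\frac2{\min\{a^qx,1\}}.
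\]
The case $x=0$ is trivial.\qed

\subsection{Proof of Theorem~\ref{thm:tuned}}

We apply Theorem~\ref{thm:energy} with $\ell=a^q$, so that $K=\kappa r/\eps_0$.
The parameter choices,~\eqref{eq:standing} and $\chi\ge1$ give
\begin{equation}\label{eq:tuned-parameters}
\frac{K\Gamma(\Gamma+\Lambda)}H\le\kappa\eps_0,\qquad\frac\Delta{DT}\le\kappa\eps_0,\qquad
\mu DK=\frac{\mu\rho r}{30H\chi\eps_0}\le\frac1{10}.
\end{equation}

\paragraph{The dissipation.}
For one layer with singular values $\sigma_i=Cx_i$, let
\[
S(M)=C\sum_ix_i\min\{\ell x_i,1\}=\sum_i\min\{\ell\sigma_i^2/C,\ \sigma_i\},
\]
and sum this quantity over the layers for a tuple.
For $u\le x$, we have $\min\{\ell u,1\}\ge(u/x)\min\{\ell x,1\}$.
Hence Lemma~\ref{lem:tuned} gives, on each layer,
\[
C\Theta\ge S/2,\qquad C\Phi\ge S/4,\qquad0\le\Phi\le2\Theta .
\]
In particular, $|\Theta-\Phi|\le\Theta$.
Since $c\ge2\Gamma$, the dissipation of the layer is at least $c\,\Theta/2+\nF{M}\Phi\ge S/4$.
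Moreover, $h_q(x)^2\le\frac54\ell x\min\{\ell x,1\}$ and $C\ge c$.
Summing over the layers, we obtain
\[
\Psi\ge0,\qquad\cE\ge S/4,\qquad\nF{\cU(M)}^2\le\tfrac54KS(M).
\]

\paragraph{The conversion.}
Let $\bar S$ and $\bar u$ be the averages of $\E S(M_t)$ and $\E\nF{U_t}^2$ over $0\le t<T$.
By Lemma~\ref{lem:potential} and~\eqref{eq:momentum},
\begin{equation}\label{eq:step-size}
\bar u\le\tfrac52K\bar S+8K^2\Gamma^2/H^2 .
\end{equation}
Since $X_t=-DU_{t-1}$, combining~\eqref{eq:conversion},~\eqref{eq:energy} and~\eqref{eq:movement} gives
\[
\frac{\bar S}4\le\frac\Delta{DT}+\frac{8K\Gamma^2+6K\Gamma\Lambda}H+\frac{\mu D}2\bar u .
\]
By~\eqref{eq:tuned-parameters} and~\eqref{eq:step-size}, the last term is at most $\bar S/8+K\Gamma^2/H$.
It follows that $\bar S\le80\kappa\eps_0$.

\paragraph{The certificate.}
The singular values with $\ell\sigma_i\ge C$ sum to at most $S(M)$.
Applying the Cauchy--Schwarz inequality to the others gives
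\[
\nnuc{M}\le S(M)+\sqrt{S(M)\,r\,(c+\nF{M})/\ell}\,.
\]
We have $\E\nF{M_t}\le\Gamma\le c/2$.
A second use of the Cauchy--Schwarz inequality thus yields
\[
\bar\gamma\le\bar S+\sqrt{\frac{3r\bar S}{2K}}\le(80+\sqrt{120})\eps_0\le91\eps_0 .
\]
Since $\Gamma\sqrt{r/H}\le\eps_0$, Lemma~\ref{lem:certificate}(a) gives $\E\nnuc{V}\le547\eps_0\le\eps$.

It remains to bound the radius.
If $\chi=1/\kappa$, then $R_\infty\le\frac54HD\le\rho$ always, because $\nop{U_t}\le5/4$.
This includes the case $q\ge\log_a(2r\Gamma/\eps_0)$, where $\kappa=1$.
If $\chi=\sqrt r$, then~\eqref{eq:step-size} gives $\bar u\le208\kappa^2r$, so $\bar x\le15D\kappa\sqrt r$ and $\E R_\infty\le2H\bar x\le\rho$.\qed

\subsection{Proof of Theorem~\ref{thm:decay}}

We use the following result of \citet[Section~5.1 and Lemma~5.2]{li26}.
For the polynomial~\eqref{eq:classical}, $h_q$ is a nondecreasing $a^q$-Lipschitz map of $[0,1]$ into itself, and $\int_0^1(1-h_q(u))\,du\le a^{-q}$.
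We take $\ell=a^q$ and $K=\ell/c$.
The parameter choices and~\eqref{eq:standing} give
\begin{equation}\label{eq:decay-parameters}
\frac{r(c+2\Gamma)}\ell\le\eps_0,\quad\frac{K\Gamma(\Gamma+\Lambda)}H\le\eps_0,\quad
H\ge\frac{r\Gamma^2}{\eps_0^2},\quad K\Gamma\ge\sqrt r,\quad\lambda DH\le\frac12 .
\end{equation}
Since $\nop{U_t}\le1$ and $\lambda D\le1$, induction shows that $W_t\in\cW$.
The step $X_t=-D(U_{t-1}+\lambda W_{t-1})$ therefore satisfies $\nop{X_t}\le2D$.

\paragraph{The dissipation.}
On layer $l$, the properties of $h_q$ give $\nnuc{Y}-r_l/\ell\le\Phi\le\Theta\le\nnuc{Y}$.
Summing over the layers,
\[
\ip{M}{\cU(M)}\ge\Psi(M)\ge\nnuc{M}-\frac{r(c+\nF{M})}\ell,\qquad\cE(M)\ge\Psi(M)-\frac{r\Gamma}\ell .
\]
Consequently, for every $t$,
\begin{equation}\label{eq:near-nuclear}
\min\bigl\{\E\,\cE(M_t),\ \E\Psi(M_t),\ \E\ip{M_t}{\cU(M_t)}\bigr\}\ge\E\nnuc{M_t}-\eps_0 .
\end{equation}

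\paragraph{The weight decay.}
We have $\ip{M_t}{W_t}-\ip{M_{t-1}}{W_{t-1}}=\ip{\delta_t}{W_{t-1}}+\ip{M_t}{X_t}$.
With~\eqref{eq:momentum}, this gives
\[
\sum_{t=1}^T\ip{G_t}{W_{t-1}}=\sum_{t=0}^{T-1}\ip{M_t}{W_t}+H\ip{M_T}{W_T}-H\sum_{t=1}^T\ip{M_t}{X_t}.
\]
Multiply the expectation of this identity by $\lambda$, add~\eqref{eq:energy}, and use~\eqref{eq:decay-parameters} and~\eqref{eq:near-nuclear}.
The result is
\begin{equation}\label{eq:gain}
\frac1D\sum_{t=1}^T\E\ip{G_t}{-X_t}\ge T(\bar\gamma-9\eps_0)+H\,\E\bigl[\Psi(M_T)+\lambda\ip{M_T}{W_T}\bigr]-\lambda H\sum_{t=1}^T\E\ip{M_t}{X_t}.
\end{equation}
For $W\in\cW$, we have $\lambda\ip{M}{W}\ge-\nnuc{M}$.
By~\eqref{eq:near-nuclear}, the middle term is thus at least $-H\eps_0\ge-T\eps_0/2$.
For the last term, $\E\nF{M_t-N_{t-1}}^2\le16\Gamma^2/H^2$ and Lemma~\ref{lem:potential} give
\[
-\frac1D\E\ip{M_t}{X_t}\ge\E\ip{M_t}{\cU(M_t)}-\frac{4K\Gamma^2}H-\E\nnuc{M_t}\ge-5\eps_0 .
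\]
Since $\lambda DH\le1/2$, the right-hand side of~\eqref{eq:gain} is at least $T(\bar\gamma-12\eps_0)$.

\paragraph{The conversion.}
We have $\nF{X_1}\le D\sqrt r$.
For $t\ge2$, we have $X_t-X_{t-1}=-D(U_{t-1}-U_{t-2})-\lambda DX_{t-1}$.
By~\eqref{eq:movement},~\eqref{eq:decay-parameters} and $T\ge H$,
\[
\sum_{t=1}^T\E\nF{X_t-X_{t-1}}\le D\sqrt r+\frac{DT}H\bigl(6K\Gamma+\sqrt r\bigr)\le\frac{8DTK\Gamma}H .
\]
After division by $DT$, the three terms on the right of~\eqref{eq:conversion} are therefore at most $\eps_0$, $8\eps_0$, and $2\mu Dr=\mu\rho r/H\le\eps_0$.
Hence $\bar\gamma\le22\eps_0$.
Lemma~\ref{lem:certificate}(b) gives $\E\gap(V,W_\tau)\le92\eps_0\le\eps$ and $R\le2DH=\rho$.
The order of $T$ follows from $a^q\le ar(c+2\Gamma)/\eps_0$.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}

\paragraph{Part (a).}
We use Theorem~27 in the arXiv version of \citet{cutkosky23}, which adapts the construction of \citet{arjevani23}.
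It states that, if $\mu\Delta/\eps_1^2$ exceeds an absolute constant, there is a distribution over $\mu$-smooth, $3\sqrt{\mu\Delta}$-Lipschitz functions $F$ on some $\R^d$, with initial gap at most $\Delta$ and unbiased oracles of variance at most $\sigma^2$, on which every randomized algorithm needs $\Omega(\mu\Delta\sigma^2/\eps_1^4)$ queries to achieve $\E\lVert\nabla F(x)\rVert_2\le\eps_1$.

Take $\mu=\eps/(r\rho)$, $\eps_1=2\eps/\sqrt r$ and $\sigma^2=\Gamma^2/2$.
We embed this instance in matrices; see \citet{zhang26} for the factor $r$ in the smooth setting.
Define $J\colon\R^d\to\R^{r\times rd}$ by $Jx=r^{-1/2}I_r\otimes x^\top$.
Then $\nF{Jx}=\lVert x\rVert_2$ and $\nnuc{Jx}=\sqrt r\lVert x\rVert_2$.
Let $\cL(W)=F(J^*W)$, and apply $J$ to the answers of the oracle.
For small $\eps$, both assumptions hold with $Q=0$, and so does~\eqref{eq:standing}.
Moreover, $\nnuc{\nabla\cL(W)-\nabla\cL(Y)}\le r\mu\nop{W-Y}$.
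A $(\rho,\eps)$-stationary point in expectation therefore satisfies $\E\nnuc{\nabla\cL(W)}\le2\eps$, that is, $\E\lVert\nabla F(J^*W)\rVert_2\le\eps_1$.
Finding it requires $\Omega(r\Gamma^2\Delta/(\rho\eps^3))$ queries.

\paragraph{Part (b).}
All norms in this part are Euclidean.
Fix a unit vector $e$, and answer every query with the value $0$ and the gradient $26\eps e$.
Let $Z$ consist of the initial point, the resulting queries and the output, so that $|Z|\le T+2$.
Choose a unit vector $v$ orthogonal to $e$ and to every point of $Z$.
Choose $\theta\in(0,\rho/2)$ such that the balls of radius $\theta$ around the points of $Z$ are disjoint.
Define
\[
b(y)=\ip{e-v}{y}\,(1-\lVert y\rVert^2)_+^3,\qquad
F(x)=\ip{v}{x}+\sum_{z\in Z}\theta\,b\Bigl(\frac{x-z}\theta\Bigr),
\]
and let $\cL=26\eps\max\{F,-3\rho\}$.
Set $g=26\eps\nabla F$ where $F>-3\rho$, and $g=0$ elsewhere.
For $z\in Z$, we have $F(z)=0$ and $\nabla F(z)=e$, so this objective is consistent with the answers.
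Its initial gap is at most $78\rho\eps\le\Delta$.

For $s=\lVert y\rVert\le1$, we have $\nabla b(y)=(1-s^2)^3(e-v)-6(1-s^2)^2\ip{e-v}{y}\,y$.
Also, $6s^2(1-s^2)^2\le8/9$ and $\ip{e-v}{y}\ip{e+v}{y}\le s^2$.
Hence, everywhere,
\[
\lVert\nabla F\rVert\le1+\tfrac{17}9\sqrt2<3.7,\qquad\ip{\nabla F}{e+v}\ge\tfrac19 .
\]
The first bound gives $\lVert g\rVert\le100\eps\le\Gamma$.
Now consider a certificate of radius at most $\rho$ at a point $z\in Z$.
At least half of its mass lies within $2\rho$ of $z$, where $F\ge-2\rho-\sqrt2\,\theta>-3\rho$.
Since $\ip{g}{e+v}\ge0$ everywhere, its mean gradient has norm at least $26\eps/(18\sqrt2)>\eps$.
So no point of $Z$ is $(\rho,\eps)$-stationary.

It remains to verify Assumption~\ref{ass:dc}.
The function $b$ is $C^2$, vanishes outside the unit ball, and has a Hessian bounded by an absolute constant.
The convex function $\sqrt{\theta^2+\lVert x-z\rVert^2}$ has Hessian at least $2^{-3/2}\theta^{-1}I$ on the ball of radius $\theta$ around $z$.
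Thus, for an absolute constant $C_1$, both
\[
Q_0(x)=C_1\sum_{z\in Z}\sqrt{\theta^2+\lVert x-z\rVert^2}
\]
and $F+Q_0$ are convex.
Take $Q=26\eps Q_0$, $Q'=\nabla Q$, $P=26\eps\max\{F+Q_0,\ Q_0-3\rho\}$ and $P'=g+Q'$.
At each point, $P'$ is the gradient of an active branch of the maximum, so $(P,P')$ is a convex pair.
Finally, $\lVert Q'(x)-Q'(y)\rVert\le52C_1\eps(T+2)\le\Lambda$ if $c_0=1/(52C_1)$.\qed

\end{document}
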